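# From location based estimation of π₀ to the false discovery proportion of any selection rule: a sharp list-size threshold when nulls can be resampled

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** A sum of transformed $P$-values estimates the number of unmodified genes among $m$. This gives the false discovery rate of a list defined by a fixed rejection region. In practice, lists are produced by much more complicated rules, which may be very unstable.

**Results:** Assume that the data can be resampled under each true null hypothesis, as for independent $P$-values, the Gaussian linear model or the model-X setting. Assume also that at most $k$ genes are modified, and that the sum of transformed $P$-values exceeds the number of unmodified genes by at most $D$ in expected positive part. For every prespecified rule that can be rerun, we estimate the realized false discovery proportion of its list, of size $R$, with an error of order at most $(\sqrt{kD}/R)^{1/2}$ in probability. When $\sqrt m\le D\le k$ and $D/m$ is small, no estimator can lower the threshold $R\asymp\sqrt{kD}$ in the worst case. For independent $P$-values with non-increasing densities, the estimate is asymptotically conservative once $R\gg m^{1/4}k^{1/2}$, whatever the effect sizes. For monotone rules and independent $P$-values, the sharp threshold is $\sqrt m$, apart from a conservative bias.

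## 1 INTRODUCTION

The false discovery proportion (FDP) of a gene list is the fraction of its members that are unmodified. Its expectation is the false discovery rate (FDR; Benjamini and Hochberg, 1995). When the list contains the $P$-values below a fixed threshold, estimating the FDR comes down to estimating the proportion $\pi_0$ of unmodified genes (Storey, 2002). Dalmasso *et al.* (2005) did this with the location based estimator (LBE), an average of transformed $P$-values. The LBE is conservative, and its variance can be bounded without a model for the modified genes.

Lists now often come from pathway or network analyses, penalized regressions or trained classifiers. The inclusion of one gene may then depend on all the data in an arbitrary way. It is not clear that a good estimate of $\pi_0$ says anything about such a list.

The closest earlier work is that of Luo *et al.* (2024). They resample the data under each null hypothesis in turn and obtain an FDR estimator with non-negative bias for any rule. Their finite-sample variance bound concerns the Lasso with a block-orthogonal design, and some restriction on the rule is unavoidable for their estimator. To see this, let all genes be independent and unmodified. Select the $P$-values below $1/2$ if their number is even, and select nothing otherwise. Whenever the list is non-empty, its FDP is one and their estimate, with tuning threshold $1/2$, is zero.

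Other approaches answer different questions. Closed testing gives upper bounds that hold for all lists at once (Goeman and Solari, 2011). The consistency theorem of Goeman *et al.* (2019) for these bounds lets the number of replicates grow along with $m$. Pseudovariables, knockoffs and masking (Wu *et al.*, 2007; Barber and Candès, 2015; Lei and Fithian, 2018) run the rule on augmented or partly hidden data. They do not evaluate the list that an arbitrary rule returns on the original data.

In this paper, we show that when nulls can be resampled, the error of the LBE controls the estimation of the FDP for **every** rule. No stability or monotonicity is required. In particular, if the LBE is consistent in mean, then the FDP of any rule is consistently estimable on lists of size proportional to $m$. We also determine, in the worst case, how short the list may be.

Several known ideas enter the proofs.

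- Our resampling condition describes a size-bias coupling (Goldstein and Rinott, 1996).
- Undetectable perturbations appear in sample amplification (Axelrod *et al.*, 2020).
- Averaging over the amount of perturbation comes from the pinning lemma (Montanari, 2008).
- The regression step uses a standard bound for online gradient descent (Cesa-Bianchi *et al.*, 1996).
- The lower bound staggers copies of the random monotone functions of Talagrand (1996), which Belovs and Blais (2016) used for lower bounds in property testing.
- The result for monotone rules combines a leave-one-out variance argument (Rogers and Wagner, 1978) with the classical bound on the total influence of a monotone function (O'Donnell, 2014).

Section 2 sets up the framework. Section 3 gives the estimator and its error bound, and Section 4 the matching lower bound. Section 5 treats monotone rules. Section 6 works out three examples and is followed by a discussion. All proofs are in the Appendix.

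## 2 GENERAL FRAMEWORK FOR PROCEDURES BASED ON TRANSFORMED $P$-VALUES

Let the data $X$ have law $\mu$ on a standard Borel space. The genes $1,\dots,m$ are divided into a set $H_0$ of $m_0$ unmodified genes and a set $H_1$ of $m_1$ modified genes. Put $\pi_0=m_0/m$. The position of $H_1$ is fixed and arbitrary.

A *selection rule* is any measurable map $x\mapsto\mathcal R(x)\subseteq\{1,\dots,m\}$. Any random seed that it uses is included in $X$. We write

$$
R=|\mathcal R(X)|,\qquad Q=\frac{|\mathcal R(X)\cap H_0|}{R},
$$

with $Q=0$ if $R=0$.

Each gene has a known score $\varphi_j(X)\ge0$. The location based estimators of $m_0$ and $\pi_0$ are

$$
\hat m_0(X)=\sum_{j=1}^m\varphi_j(X),\qquad \hat\pi_0=\hat m_0/m .
$$

Usually $\varphi_j(X)=\varphi(P_j)$, where $P_j$ is the $P$-value of gene $j$ and $\int_0^1\varphi=1$. We then put $v=\int_0^1\varphi^2$. The transforms of Dalmasso *et al.* (2005) and Storey (2002) are, respectively,

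$$
\varphi(p)=\frac{[-\ln(1-p)]^n}{n!},\quad v=\binom{2n}{n},
\qquad\text{and}\qquad
\varphi(p)=\frac{1\{p>\lambda\}}{1-\lambda},\quad v=\frac1{1-\lambda}.
$$

We call the second one the step transform at $\lambda$.

**Resampling condition.** For each gene there is a known Markov kernel $K_j$ such that

$$
\int\mu(dx)\,\varphi_j(x)\,K_j(x,\cdot)=\mu\qquad\text{for every } j\in H_0. \tag{1}
$$

Nothing is assumed for $j\in H_1$.

Suppose that, when gene $j$ is unmodified, the conditional law of $X$ given some statistic $S_j$ is known and $E(\varphi_j\mid S_j)=1$. Let $K_j$ draw from this conditional law. Then (1) holds, because

$$
E[\varphi_j\,E(G\mid S_j)]=E(G)
$$

for every bounded function $G$ of the data. This is the framework of Luo *et al.* (2024). It includes the Gaussian linear model, the Gaussian graphical model and the model-X setting of Candès *et al.* (2018). For independent $P$-values with uniform nulls, $K_j$ simply replaces $P_j$ by a new uniform variable.

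Condition (1) implies $E\varphi_j=1$ for $j\in H_0$. Hence $\hat m_0$ has bias $\beta=\sum_{j\in H_1}E\varphi_j\ge0$. The key quantity is the expected overshoot

$$
\Delta=E(\hat m_0-m_0)_+\le \frac12E\Big|\sum_{j\in H_0}(\varphi_j-1)\Big|+\beta . \tag{2}
$$

Clearly $\Delta\le mE|\hat\pi_0-\pi_0|$. For independent $P$-values, (2) gives $\Delta\le\frac12\sqrt{(v-1)m}+\beta$.

## 3 AN ESTIMATOR FOR ARBITRARY SELECTION RULES

For a dataset $x$, let $u(x)\in\mathbb R^m$ be the indicator vector of $\mathcal R(x)$ divided by $|\mathcal R(x)|^{1/2}$. Put $u(x)=0$ if the list is empty, and use the convention $u_0(x)=0$. Choose integers $T\ge1$ and $1\le k\le m$, and put $\eta=\sqrt{k/(mT)}$.

1. Draw $N$ uniformly from $\{0,\dots,T-1\}$ and set $X_0=X$.

2. For $t=1,\dots,N$, choose $J_t=j$ with probability
$$
\frac{\varphi_j(X_{t-1})}{\max\{m,\hat m_0(X_{t-1})\}},\qquad j=1,\dots,m,
$$
and draw $X_t$ from $K_j(X_{t-1},\cdot)$. With the remaining probability, set $J_t=0$ and $X_t=X_{t-1}$.

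3. Start from $w=(1,\dots,1)$. In the reverse order $t=N,\dots,1$, update
$$
w\leftarrow w+\eta\,\{m\,u_{J_t}(X_t)-\langle w,u(X_t)\rangle\}\,u(X_t).
$$

4. Let $\hat Q$ be the mean of $w_j$ over $j\in\mathcal R(X)$, or zero if this list is empty.

The rule is run at most $T$ times, and only its output is used.

A resampled gene acts as a decoy. Whether it enters the new list gives a noisy measurement of the number of false discoveries in that list, and Step 3 fits a linear predictor to these measurements. At each step the predictor is either accurate or learns something about $H_0$, and the total amount to be learnt is bounded by $m_1$. It is therefore accurate at most steps.

The perturbed lists may have nothing in common with the original one. However, a number of resamplings that is small compared with $m/\Delta$ cannot be detected by any rule. The original dataset therefore behaves like a typical step.

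**Theorem 1.** *Assume (1) and $m_1\le k$. For every selection rule and every $a>0$,*

$$
\Pr\big(\sqrt R\,|\hat Q-Q|>a\big)\le\frac{2}{a^2}\sqrt{\frac{km}{T}}+\frac{(T-1)\Delta}{2m}. \tag{3}
$$

*In particular, let $D>0$ satisfy $\Delta\le D$, let $0<\delta<1$, and take $T=\lceil\delta m/D\rceil$. Then, with probability at least $1-\delta$,*

$$
\sqrt R\,|\hat Q-Q|\le 2\,\delta^{-3/4}(kD)^{1/4}. \tag{4}
$$

The proof is given in Appendices 8.1 and 8.2.

The FDP is thus estimated consistently on lists of size $R\gg\sqrt{kD}$. The threshold is the geometric mean of the number of modified genes and the error of $\hat m_0$. If $k\asymp m_1$ and $R\asymp m_1$, it suffices that $\hat m_0$ have an error that is small relative to $m_1$.

Taking $k=m$ in (3) gives, for all $c,\varepsilon>0$,

$$
\Pr\big(R\ge cm,\ |\hat Q-Q|>\varepsilon\big)\le\frac{2}{c\,\varepsilon^2\sqrt T}+\frac T2\,E|\hat\pi_0-\pi_0| .
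$$

So if $\hat\pi_0$ is consistent in mean, any fixed accuracy is eventually reached on such lists with a number of reruns that does not grow with $m$.

## 4 OPTIMALITY OF THE THRESHOLD

Consider $m=bm'$ genes divided into $m'$ known blocks of size $b$. The genes of a block share one $P$-value, and the blocks are independent. This $P$-value is uniform on $[0,1]$ for an unmodified block and uniform on $[0,1/2]$ for a modified block.

Use the step transform at $1/2$, and let $K_j$ redraw the block of gene $j$. Then (1) holds, $\beta=0$, and $\Delta\le D$ with $D=b\sqrt{m'}$. The case $b=1$ is that of independent genes.

**Theorem 2.** *There is a universal constant $m_*$ with the following property. Let $m'\ge m_*$, $\sqrt{m'}\le k'\le m'$ and $k=bk'$. There is a selection rule such that, for every estimator $\tilde Q$, some configuration with at most $k$ modified genes satisfies*

$$
\Pr\Big(R\ge\frac{\sqrt{kD}}{120},\ \ |\tilde Q-Q|\ge\frac14\Big)\ge\frac1{20}.
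$$

*The estimator may be randomized and may depend on the rule in any way. If $k'<4\sqrt{m'}$, the rule can be taken monotone in the sense of Section 5.*

The proof is given in Appendix 8.3.

Up to rounding, the theorem covers the range $\sqrt m\le D\le k\le m$ with $D\le m/\sqrt{m_*}$. On the event displayed, $\sqrt R\,|\tilde Q-Q|\ge(kD)^{1/4}/44$. Hence neither the threshold $\sqrt{kD}$ nor the order of the right-hand side of (4) can be improved in this range. For independent genes in this model, with no restriction on the number modified, the threshold is $m^{3/4}$.

## 5 MONOTONE RULES

A rule based on $P$-values is *monotone* if lowering any of them never removes a gene from the list. Examples are the Benjamini–Hochberg procedure, cluster-extent thresholding, and thresholding after smoothing over a network with non-negative weights.

For these rules the threshold no longer depends on $k$. It is attained by the estimator of Luo *et al.* (2024), here with a floor $r\ge1$ on the list size. Put

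$$
g_j=\frac{1\{j\in\mathcal R\}}{\max(R,r)},\qquad Q_r=\sum_{j\in H_0}g_j,\qquad
\check Q=\sum_{j=1}^m\varphi(P_j)\int_0^1g_j(p,P_{-j})\,dp ,
$$

where $(p,P_{-j})$ is the vector of $P$-values with $P_j$ replaced by $p$. Note that $Q_r=Q$ whenever $R\ge r$.

**Theorem 3.** *Let the $P$-values be independent, uniform for $j\in H_0$ and arbitrary otherwise. Let $\varphi\ge0$ with $\int\varphi=1$ and $v<\infty$. For every monotone rule, $\check Q=Q_r+Z_0+Z_1$, where*

$$
EZ_0=0,\qquad EZ_0^2\le\frac{v\,(1+\sqrt{m/3})}{r},\qquad Z_1\ge0,\qquad EZ_1\le\frac\beta r .
$$

The proof is given in Appendix 8.4.

For fixed $\varphi$, the estimate $\check Q$ is therefore asymptotically conservative on lists of size at least $r\gg\sqrt m$. It is consistent if also $\beta=o(r)$. Theorem 2 with $b=1$ and $k=\lceil\sqrt m\rceil$ shows that the order $\sqrt m$ cannot be lowered, even when $\beta=0$.

## 6 EXAMPLES

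### 6.1 Independent genes with weak effects

Weak effects can make $\beta$ proportional to $m$, and (4) is then uninformative. Under independence and the non-increasing density assumption of Dalmasso *et al.* (2005), the bias can be moved entirely to the conservative side.

**Proposition 1.** *Let $X$ consist of independent $P$-values with non-increasing densities, uniform for $j\in H_0$, and let $m_1\le k$. Use the step transform at $\lambda\in(0,1)$. Let $K_j$ replace $P_j$ by a uniform variable on $[0,\lambda]$ with probability $\lambda$, and leave it unchanged otherwise. Take*

$$
D=\tfrac12\sqrt{m\lambda/(1-\lambda)},\qquad T=\lceil\delta m/D\rceil .
$$

*For every rule, there is a random variable $Q^\lambda\ge Q$ with $E[R(Q^\lambda-Q)]\le\beta$ such that (4) holds for $Q^\lambda$ in place of $Q$, with probability at least $1-\delta$.*

The proof is given in Appendix 8.5.

With $k=m$, this gives an upper confidence bound for the FDP of any rule that involves no unknown quantity. Its margin above $\hat Q$ vanishes when $R\gg m^{3/4}$.

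### 6.2 Linear regression

Consider a Gaussian linear model with $m$ linearly independent regressors, unknown variance and $\nu\ge8$ residual degrees of freedom. Let $P_j$ be the two-sided $t$-test $P$-value of the $j$th coefficient. Let $\rho_{ij}$ be the correlations between the least squares estimates. Condition (1) holds, with $S_j$ made of the squared norm of the response and its inner products with the other regressors (Luo *et al.*, 2024). For non-decreasing $\varphi$, we show in Appendix 8.6 that

$$
\Delta\le\frac12\Big(v\sum_{i,j}\rho_{ij}^2\Big)^{1/2}+\frac{3m}{\sqrt\nu}+\beta . \tag{5}
$$

Suppose that $\varphi$ is fixed, that $(\rho_{ij})$ has bounded eigenvalues, that $\nu$ is at least proportional to $m$, and that $\beta=O(\sqrt m)$. Then $\Delta=O(\sqrt m)$. The FDP of the Lasso, of forward selection or of any other method is then estimable on lists of size $R\gg m^{1/4}k^{1/2}$.

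### 6.3 Rankings

Suppose that a rule ranks all the genes, and let $Q(s)$ be the FDP among the first $s$. Fix an integer $1\le r\le m$ and $0<\varepsilon\le1$. Run Steps 1 and 2 once. Run Steps 3 and 4 for each list size $\lceil r(1+\varepsilon)^i\rceil\le m$, $i\ge0$. Let $\hat Q(s)$ be the estimate for the largest of these sizes not exceeding $s$.

**Proposition 2.** *Under the assumptions of Theorem 1, with $\Delta\le D$ and $T=\lceil\delta m/D\rceil$,*

$$
\Pr\Big(\max_{r\le s\le m}|\hat Q(s)-Q(s)|>2\varepsilon\Big)\le\frac\delta2+\frac{4\sqrt{kD/\delta}}{\varepsilon^3r}.
$$

The proof is given in Appendix 8.7. Above the threshold, the cut-off may thus be chosen after looking at the estimated FDP curve.

## 7 DISCUSSION

Estimating $\pi_0$ is the special case of FDP estimation in which every gene is selected. Theorem 1 shows that, under (1), a location based solution of this special case solves the problem for all rules on long enough lists. The variability of the LBE also acquires a second meaning: it measures how many decoys can be hidden in the data.

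The results have the following limits.

- The rule must be fixed in advance and must be rerun on the perturbed data. Lists chosen by eye are not covered.
- Condition (1) allows dependence, but not an arbitrary unknown correlation between genes.
- Outside the independent settings of Sections 5 and 6.1, a large bias $\beta$ makes the guarantee vacuous, even on the conservative side.
- Theorem 2 is a worst-case statement. It does not determine the best rate for lists much longer than the threshold.
- The constants are not small, and no numerical study has been made.

## APPENDIX

### 8.1 A time-reversal lemma

By (1) and disintegration, for each $j\in H_0$ there is a Markov kernel $\tilde K_j$ such that

$$
\mu(dx)\,\varphi_j(x)\,K_j(x,dy)=\mu(dy)\,\tilde K_j(y,dx). \tag{6}
$$

A *forward step* is one iteration of Step 2 of the procedure. A *backward step* from $y$ is defined as follows.

- For each $j\in H_0$, with probability $1/m$, it records the label $j$ and draws $x$ from $\tilde K_j(y,\cdot)$.
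- With probability $m_1/m$, it records the label $0$ and sets $x=y$.

Backward steps depend on $H_0$ and are used only in the proof.

Consider paths $(X_0,J_1,X_1,\dots,J_n,X_n)$. Let $\mathsf F_n$ be their law when $X_0\sim\mu$ and all steps are forward. Let $\mathsf B_n$ be their law when $X_n\sim\mu$ and all steps are backward.

**Lemma.** *The total variation distance between $\mathsf F_n$ and $\mathsf B_n$ is at most $n\Delta/m$.*

**Proof of the Lemma**

(1) For $n=1$, the distance is the mass of $(\mathsf B_1-\mathsf F_1)_+$. Labels in $H_1$ contribute nothing to it.

On a label $j\in H_0$, (6) shows that $\mathsf B_1$ and $\mathsf F_1$ are the measure $\mu(dx)\varphi_j(x)K_j(x,dy)$ multiplied by $1/m$ and by $1/\max\{m,\hat m_0(x)\}$, respectively. Together, these labels contribute at most

$$
E\Big[\hat m_0\Big(\frac1m-\frac1{\max(m,\hat m_0)}\Big)\Big]=\frac{E(\hat m_0-m)_+}{m}.
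$$

The label $0$ contributes

$$
E\Big[\frac{m_1}m-\Big(1-\frac{\hat m_0}m\Big)_+\Big]_+=\frac{E\{\min(\hat m_0,m)-m_0\}_+}{m}.
$$

These two quantities add up to $E(\hat m_0-m_0)_+/m=\Delta/m$.

(2) For $0\le t\le n$, let $\mathsf H_t$ be the path law obtained by drawing $X_t\sim\mu$, taking backward steps to time $0$, and taking forward steps to time $n$. Then $\mathsf H_0=\mathsf F_n$ and $\mathsf H_n=\mathsf B_n$.

The triple $(X_t,J_{t+1},X_{t+1})$ has law $\mathsf F_1$ under $\mathsf H_t$ and law $\mathsf B_1$ under $\mathsf H_{t+1}$. Given this triple, the rest of the path is generated by the same kernels under both laws. Their distance is therefore at most $\Delta/m$. Summing over $t$ proves the lemma. ∎

### 8.2 Proof of Theorem 1

Let $\theta$ be the indicator vector of $H_0$. The final vector $w$ satisfies

$$
\sqrt R\,(\hat Q-Q)=\langle w-\theta,u(X_0)\rangle ,
$$

and this is a function of the path.

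(1) Start an infinite sequence of backward steps from $Y_0\sim\mu$. Denote the successive states by $Y_1,Y_2,\dots$ and the labels by $I_1,I_2,\dots$. Put $w_0=(1,\dots,1)$ and

$$
w_{n+1}=w_n+\eta\{m\,u_{I_{n+1}}(Y_n)-\langle w_n,u(Y_n)\rangle\}u(Y_n),\qquad e_n=\langle w_n-\theta,u(Y_n)\rangle .
$$

Under $\mathsf B_n$, the error $\sqrt R(\hat Q-Q)$ has the law of $e_n$.

(2) Given the history up to $Y_n$, the label $I_{n+1}$ equals each $j\in H_0$ with probability $1/m$, and is zero otherwise. Hence $m\,u_{I_{n+1}}(Y_n)$ has conditional mean $\langle\theta,u(Y_n)\rangle$. Its conditional second moment is at most $m\|u(Y_n)\|^2\le m$.

The expression in braces therefore has conditional mean $-e_n$ and conditional second moment at most $e_n^2+m$. Since $\|u\|\le1$ and $\eta\le1$,

$$
\begin{aligned}
E\|w_{n+1}-\theta\|^2&\le E\|w_n-\theta\|^2-2\eta Ee_n^2+\eta^2(Ee_n^2+m)\\
&\le E\|w_n-\theta\|^2-\eta Ee_n^2+\eta^2m .
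\end{aligned}
$$

As $\|w_0-\theta\|^2=m_1\le k$, summation gives

$$
\frac1T\sum_{n=0}^{T-1}Ee_n^2\le\frac k{\eta T}+\eta m=2\sqrt{\frac{km}T}. \tag{7}
$$

(3) Given $N=n$, the actual path has law $\mathsf F_n$. By the lemma and Markov's inequality,

$$
\Pr\big(\sqrt R|\hat Q-Q|>a\mid N=n\big)\le\frac{Ee_n^2}{a^2}+\frac{n\Delta}m .
$$

Averaging over $n$ and using (7) gives (3).

For $T=\lceil\delta m/D\rceil$, we have $(T-1)\Delta/(2m)\le\delta/2$ and $km/T\le kD/\delta$. Taking $a=2\delta^{-3/4}(kD)^{1/4}$ gives (4). ∎

### 8.3 Proof of Theorem 2

It suffices to treat $b=1$. Indeed, selecting whole blocks leaves $Q$ unchanged and multiplies $R$, $k$ and $D$ by $b$. All $o(1)$ terms below tend to zero as $m\to\infty$, uniformly in $k\in[\sqrt m,m]$. Put

$$
L=\lfloor k^{1/2}m^{-1/4}\rfloor,\qquad \gamma=\frac L{20\sqrt m},\qquad s=\gamma m,\qquad q=\frac1{1+(1-\gamma)^L}.
$$

Then

$$
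L\ge1,\qquad L\gamma\le\frac k{20m}\le\frac1{20},\qquad \frac12\le q\le\frac{20}{39},\qquad s\ge\frac{\sqrt m}{20}.
$$

A *thinning* of a set keeps each of its elements independently with probability $\gamma$.

(1) *A prior on the modified genes.* Put each gene in a set $W$ independently with probability $q$. Given $W$, draw the $P$-values independently, uniform on $[0,1/2]$ for genes in $W$ and on $(1/2,1]$ for the others. Given $W$, and independently of the $P$-values, let $A_1,\dots,A_L$ be independent thinnings of $W$. The set of modified genes is $A=\bigcup_lA_l$.

The construction is independent across genes, and

$$
\Pr(j\in W\mid j\notin A)=\frac{q(1-\gamma)^L}{q(1-\gamma)^L+1-q}=\frac12 .
$$

Thus, given $A_1,\dots,A_L$, the $P$-values follow the model of Section 4 with $H_1=A$.

(2) *A random rule.* By Chebyshev's inequality, $|W|$ lies in $I=[qm-5\sqrt m,\ qm+5\sqrt m]$ with probability at least $0.99$. Divide $I$ into $L$ consecutive intervals of length $10\sqrt m/L=1/(2\gamma)$, with right endpoints $t_1,\dots,t_L$. Put $n_l=\lceil(1-\gamma)^{t_l-m}\rceil$.

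For each $l$, form a catalogue of $2n_l$ sets, using independent randomness. Place $A_l$ at a uniformly chosen position, and fill the other positions with independent thinnings of $\{1,\dots,m\}$.

The rule reads $W$ from the $P$-values and finds the interval $l$ containing $|W|$, or the nearest one. It selects the union of those sets in the first half of catalogue $l$ that are contained in $W$. If $k<4\sqrt m$, then $L=1$ and this rule is monotone.

The estimator is given the $P$-values and all the catalogues, but not the positions of the sets $A_l$.

(3) *Two competing sets.* Fix $W$ with $|W|\in I$, and let $l$ be its interval. An unplanted entry is contained in $W$ with probability $p=(1-\gamma)^{m-|W|}$. For large $m$, we have $p\le e^{-s/3}=o(1)$ and

$$
\tfrac12\le(1-\gamma)^{1/(2\gamma)}\le n_lp\le1+p .
$$

Let $\mathcal G$ be the event that $|W|\in I$ and that each half of catalogue $l$ has exactly one entry contained in $W$. The set $A_l$ is always contained in $W$, so

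$$
\Pr(\mathcal G\mid W)=n_lp\,(1-p)^{2n_l-2}\ge e^{-2}-o(1).
$$

Given $W$, the law of $A_l$ is that of an unplanted entry conditioned to be contained in $W$. Also, the catalogues and the $P$-values are conditionally independent given $W$. Hence, given all that the estimator sees, the position of $A_l$ is uniform among the entries of catalogue $l$ that are contained in $W$. On $\mathcal G$, it lies in either half with probability $1/2$.

Let $\mathcal E$ be the event that $\mathcal G$ holds together with one of the following:

- $A_l$ is in the first half and $\tilde Q\ge1/4$;
- $A_l$ is in the second half and $\tilde Q<1/4$.

Then

$$
\Pr(\mathcal E)=\tfrac12\Pr(\mathcal G)\ge0.495\,e^{-2}-o(1)\ge0.066-o(1).
$$

(4) *The two values of the FDP.* Condition on $W$, on $\mathcal G$ and on the half containing $A_l$. The selected list is then a thinning of $W$. Thus $R$ is binomial with mean at least $(1/2-o(1))s$, and $R\ge s/3$ with probability $1-o(1)$.

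If $A_l$ is in the first half, the list equals $A_l$ and $Q=0$.

Otherwise, the list is conditionally independent of $A$. The number $|\mathcal R\cap A|$ is then binomial with mean at most $L\gamma s\le s/20$. It is at most $s/6$ with probability $1-o(1)$, and together with $R\ge s/3$ this gives $Q\ge1/2$.

Finally, $E|A|\le mL\gamma\le k/20$ and $|A|$ is binomial, so $\Pr(|A|\le k)=1-o(1)$. Also

$$
\frac s3=\frac{L\sqrt m}{60}\ge\frac{k^{1/2}m^{1/4}}{120}.
$$

Intersecting these events with $\mathcal E$ gives, for all large $m$ and every estimator,

$$
\Pr\Big(|A|\le k,\ \ R\ge\frac{k^{1/2}m^{1/4}}{120},\ \ |\tilde Q-Q|\ge\frac14\Big)\ge\frac1{20}. \tag{8}
$$

(5) *Fixing the rule.* The catalogues take finitely many values. Suppose that for each value there were an estimator for which the event of Theorem 2 has probability below $1/20$ under every configuration with at most $k$ modified genes. Combine these estimators into one.

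Given the catalogues and $A$, the $P$-values still follow the model with $H_1=A$. The combined estimator would therefore contradict (8). Some value of the catalogues thus defines the required rule. ∎

### 8.4 Proof of Theorem 3

For $j\in H_0$, let $E_j$ denote integration over $P_j$. Put $\nabla_j=\mathrm{Id}-E_j$ and $\Pi_j=\varphi(P_j)E_j-\mathrm{Id}$. Define

$$
Z_0=\sum_{j\in H_0}\Pi_jg_j,\qquad Z_1=\sum_{j\in H_1}\varphi(P_j)\int_0^1g_j(p,P_{-j})\,dp .
$$

Since $0\le g_j\le1/r$, the claims on $Z_1$ follow. Since $E_j\Pi_j=0$, we have $EZ_0=0$.

(1) Let $\|\cdot\|_2$ be the $L^2$ norm. For any square-integrable $G$, we have $\Pi_jG=(\varphi(P_j)-1)E_jG-\nabla_jG$. By the Cauchy–Schwarz inequality,

$$
\|\Pi_jG\|_2\le\sqrt{v-1}\,\|E_jG\|_2+\|\nabla_jG\|_2\le\sqrt v\,\|G\|_2 .
$$

The $\nabla_j$ are commuting orthogonal projections. Moreover, $\nabla_j\Pi_j=\Pi_j$, and $\nabla_j$ commutes with $\Pi_i$ for $i\ne j$. Hence, for distinct $i,j\in H_0$,

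$$
E[\Pi_ig_i\cdot\Pi_jg_j]=E[\Pi_i\nabla_jg_i\cdot\Pi_j\nabla_ig_j]\le\frac v2\big(\|\nabla_jg_i\|_2^2+\|\nabla_ig_j\|_2^2\big).
$$

Since $\sum_ig_i^2\le1/r$, it follows that

$$
EZ_0^2\le v\Big(\frac1r+\sum_{j\in H_0}\sum_{i=1}^m\|\nabla_jg_i\|_2^2\Big). \tag{9}
$$

(2) Put $h(a)=1/a$ for $a\ge r$, and $h(a)=2/r-a/r^2$ for $0\le a\le r$. Let $g$ and $g'$ be the vectors associated with two nested lists of sizes $a\le a'$. Then

$$
\sum_i(g_i-g_i')^2\le h(a)-h(a').
$$

Indeed, direct calculation gives equality when $a$ and $a'$ lie on the same side of $r$. When $a<r<a'$, the right side exceeds the left by $2(1-a/r)(1/r-1/a')$.

(3) Replace $P_j$, for $j\in H_0$, by an independent copy, and let $R'$ be the new list size. By monotonicity the two lists are nested, and $h(R)$ is non-decreasing in $P_j$.

For independent uniform variables $U,U'$ and a bounded non-decreasing function $H$, we have $E|H(U)-H(U')|=4\,\mathrm{Cov}(H(U),U)$. Applying this conditionally on the other $P$-values gives

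$$
\sum_i\|\nabla_jg_i\|_2^2\le\tfrac12E|h(R)-h(R')|=2\,\mathrm{Cov}(h(R),P_j).
$$

The variable $h(R)$ lies in $[0,2/r]$, so its standard deviation is at most $1/r$. Summing over $j\in H_0$, the double sum in (9) is at most

$$
2\,\mathrm{Cov}\Big(h(R),\sum_{j\in H_0}P_j\Big)\le\frac2r\sqrt{\frac m{12}}=\frac{\sqrt{m/3}}r .
$$

Substituting in (9) completes the proof. ∎

### 8.5 Proof of Proposition 1

Let $f_j$ be the density of $P_j$, and put $a_j=\Pr(P_j>\lambda)/(1-\lambda)$. Since $f_j$ is non-increasing, $a_j\le f_j(p)$ for $p\le\lambda$.

Define a random set $H^\lambda$ independently across genes. Include gene $j$ if $P_j>\lambda$. If $P_j\le\lambda$, include it with probability $a_j/f_j(P_j)$. Then $H^\lambda\supseteq H_0$ and $\Pr(j\in H^\lambda)=a_j$.

Let $Q^\lambda$ be the proportion of the list that lies in $H^\lambda$. Then $Q^\lambda\ge Q$ and

$$
E[R(Q^\lambda-Q)]\le\sum_{j\in H_1}a_j=\beta .
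$$

Now condition on $H^\lambda$. The $P$-values remain independent. For $j\notin H^\lambda$, we have $\varphi(P_j)=0$. For $j\in H^\lambda$, the variable $P_j$ has density one on $[0,\lambda]$ and mass $1-\lambda$ above $\lambda$.

For such a gene, weighting by $\varphi(P_j)$ amounts to conditioning on $P_j>\lambda$. Applying $K_j$ then restores the law of $P_j$. So (1) holds conditionally, with $H^\lambda$ in place of $H_0$.

The difference $\hat m_0-|H^\lambda|$ is conditionally centred, with variance at most $m\lambda/(1-\lambda)$. Its expected positive part is thus at most $D$. At most $k$ genes lie outside $H^\lambda$. Apply Theorem 1 conditionally and average over $H^\lambda$. ∎

### 8.6 Proof of inequality (5)

Let $s$ be the ratio of the estimated to the true error standard deviation. For $j\in H_0$, write $\varphi(P_j)=\psi(|z_j|/s)$, where $\psi$ is non-increasing. The $z_j$ are jointly standard Gaussian with correlations $\rho_{ij}$ and are independent of $s$. Put $G(s)=E[\varphi(P_j)\mid s]$.

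Given $s$, the score is an even function of $z_j$. Its Hermite expansion therefore bounds the conditional covariance of two scores by $\rho_{ij}^2$ times the conditional variance of one score. Thus

$$
E\Big|\sum_{j\in H_0}\{\varphi(P_j)-G(s)\}\Big|\le\Big(v\sum_{i,j}\rho_{ij}^2\Big)^{1/2}.
$$

The function $G$ is non-decreasing. The ratio

$$
\frac{G(s)}s=\frac1{\sqrt{2\pi}}\int\psi(|y|)\,e^{-s^2y^2/2}\,dy
$$

is non-increasing. Hence $|G(s)-G(1)|\le G(1)|s-1|$.

Moreover, $E|s-1|\le E|s^2-1|\le\sqrt{2/\nu}\le1/2$. Since $EG(s)=1$, this gives $G(1)\le2$, and

$$
E|G(s)-1|\le2E|G(s)-G(1)|\le4\sqrt{2/\nu}.
$$

Substituting these bounds in (2), and using $2\sqrt2\le3$, gives (5). ∎

### 8.7 Proof of Proposition 2

Put $s_i=\lceil r(1+\varepsilon)^i\rceil$. Given $s\ge r$, let $s_i$ be the largest of these sizes not exceeding $s$. Then $s<(1+\varepsilon)s_i$, so

$$
|Q(s)-Q(s_i)|\le\frac{s-s_i}s\le\varepsilon .
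$$

All the estimates are functions of the same path. By the lemma, replacing $\mathsf F_N$ by $\mathsf B_N$ changes the probability of any event by at most $\delta/2$, after averaging over $N$.

Under the backward law, (7) gives

$$
\Pr\big(|\hat Q(s_i)-Q(s_i)|>\varepsilon\big)\le\frac{2\sqrt{kD/\delta}}{\varepsilon^2s_i}.
$$

Since $\sum_i1/s_i\le2/(\varepsilon r)$, a union bound completes the proof. ∎
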